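# Multiserver SRPT Is Within a Universal Constant of Optimal in the M/G/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiserver SRPT (SRPT-$k$) was recently shown to be suboptimal for mean response time in the M/G/$k$ queue, at every load and for every job size distribution. How large the loss can be has remained open. Existing guarantees deteriorate as the number of servers and the load grow together, and under adversarial arrivals the loss is unbounded.

We prove that in the M/G/$k$ with known sizes and free preemption, SRPT-$k$ is within an absolute constant factor of optimal. One constant covers every $k$, every load $\rho<1$, and every size distribution with finite mean, even against schedules that know all future arrivals. The constant we obtain is very large, and we do not optimize it. The key idea is that the waste of SRPT-$k$ is self-limiting: unused capacity delays jobs, and the delayed jobs later fill servers that would otherwise be idle.

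## 1 Introduction

Scheduling can reduce delay without any added capacity, so a system designer needs to know when a simple policy is good enough. With one server and known job sizes, Shortest Remaining Processing Time (SRPT) minimizes mean response time [13]. With $k$ servers, the standard choice is SRPT-$k$, which runs the $k$ jobs closest to completion. Grosof, Scully and Harchol-Balter [6] proved that it is optimal in heavy traffic, for fixed $k$ and under a tail condition close to finite variance.

Grosof and Hurtado-Lange [5] then proved that SRPT-$k$ is never exactly optimal when $k\ge2$. By finishing small jobs first, it can leave too few jobs to keep the servers busy. Their policy SEK-SMOD corrects one such situation, and a simplified variant gains up to about 0.9% in simulation.

Their result leaves open the size of the defect, a question raised explicitly by Wang and Grosof [15]; see also [4, 6]. The same defect can occur at every scale of job sizes, and an adversary can compound it into an unbounded factor [9]. For the M/G/$k$, the best distribution-free approximation ratio we know of is
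$$O\Big(\min\Big\{k,\ \log\frac{e}{1-\rho}\Big\}\Big).$$
It was therefore possible that some policy beats SRPT-$k$ by an arbitrarily large factor. We rule this out. Our contributions are:

1. We prove that SRPT-$k$ is within an absolute constant factor of optimal in every M/G/$k$ queue with $\rho<1$, even against clairvoyant schedules (Theorem 4.1).
2. We determine the mean response time of SRPT-$k$ in these queues up to an absolute constant factor, by an explicit formula (Corollary 4.2).
3. We introduce a method for showing that SRPT-$k$ rarely leaves many servers idle at once, even conditioned on the rare event that some server is idle (Proposition 5.5). It has a stochastic part (Section 5) and a worst-case part (Section 6).

### 1.1 Challenges in bounding SRPT-k

The usual benchmark is a pooled system, in which one server has the combined speed of all $k$. Fix a size threshold. When the jobs below the threshold leave several servers free, a larger job can use only one of them, while the pooled system gives it all the spare capacity.

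Existing analyses allow for up to $k$ free servers at every threshold. This costs order $k$ jobs each time the spare capacity halves, for a total of order $k\log\frac1{1-\rho}$ jobs. The known lower bounds can be as small as order $k+\log\frac1{1-\rho}$.

To do better, we must understand how many servers are free *given that one is*. That event can be exponentially unlikely, and the state is an unbounded list of remaining sizes with no known stationary distribution. A bound uniform in the size distribution also cannot rely on moment assumptions or on a separation of time scales.

### 1.2 Overcoming challenges

Informally, our argument is as follows. Say that a size has *level* $y$ if the jobs up to that size leave an $e^{-y}$ fraction of the capacity unused. Suppose that free servers come in groups of about $K$. A large job then stays about $K$ times longer than in the pooled system, so each unit of level keeps about $K$ delayed jobs in the system.

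These delayed jobs occupy free servers. Once there are $m$ of them, the groups of free servers shrink to about $k/m$. Setting $m=Ky$ suggests $K\approx\sqrt{k/y}$. Summing this over the levels $y\le k$ gives $O(k)$ jobs, and each later level costs only $O(1)$.

To make this rigorous, we add and delete individual arrivals. Adding a job raises the number in system by at most one, and deleting a job that is still present lowers it by one. Combined with the Poisson arrivals, these facts let us compare the probabilities of two rare events without computing either. The picture above fails when many levels have nearly the same size. In that case the pooled queue is itself long, and we charge the loss to it.

## 2 Prior work

We review upper bounds for SRPT-$k$ in Section 2.1, improvements and lower bounds in Section 2.2, and worst-case results in Section 2.3. Section 2.4 lists the tools we borrow.

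### 2.1 Shortest Remaining Processing Time (SRPT)

Schrage and Miller [14] computed the mean response time of single-server SRPT. The first stochastic bound for SRPT-$k$ is in [6], and related bounds were developed in [12]. The closest result to ours is due to Scully [11]; see also [7, Theorem 4.1]. It states that
$$\mathbb E[N^{\text{SRPT-}k}]\le \mathbb E[N^{\text{SRPT-}1}]+3.78\,(k-1)\log\tfrac1{1-\rho}.$$
Every policy has a mean number in system of at least $k\rho$, and also at least $\log\frac1{1-\rho}$ [16]. These facts give the ratio quoted in Section 1. Recent work treats response time tails [10] and heavy traffic in generalized switches [17].

### 2.2 Improvements and lower bounds

The strict improvement of [5] shows that the approximation ratio of SRPT-$k$ exceeds 1. Wang and Grosof [15] give lower bounds for arbitrary policies that sharpen the two elementary bounds in (1) below. Our theorem shows that the elementary bounds already match SRPT-$k$ up to a constant factor.

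### 2.3 Worst-case analysis

Consider $n$ jobs whose sizes differ by a factor of at most $P$. Leonardi and Raz [9] showed that SRPT-$k$ is $O(\log\min\{n/k,P\})$-competitive, and that logarithmic growth is unavoidable for any online policy. A constant ratio is possible if SRPT-$k$ is given faster servers than its competitor [3]. Our result uses no extra speed.

### 2.4 Tools from earlier work

We start from the relevant-work decomposition and the work–number identity (WINE) of [11, 12]; a version of that identity also appears in [1]. Lemma 6.1 adapts the *dominance* and *zig-zag* relations of [5]. Lemma 6.3 uses the known fact that SRPT-$k$ serves jobs in the order of their completion times [3]. We also use the Mecke equation [8] and a standard change-of-measure inequality [2]. The main new ingredient is Proposition 5.5.

## 3 Model and definitions

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are known on arrival and are i.i.d. copies of a random variable $S>0$. There are $k\ge2$ servers of speed $1/k$, and $\rho=\lambda\mathbb E[S]<1$. A job uses at most one server at a time. Preemption and migration are free.

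SRPT-$k$ serves the $k$ jobs of least remaining size, breaking ties by arrival order. SRPT-1 denotes SRPT on one server of speed 1. Under both policies the empty state is positive recurrent [5, Appendix D]. Hence the state of a system started empty converges in total variation to the stationary state. All logarithms are natural.

### 3.1 Defining performance measures

We allow a competing policy $\pi$ to know the entire arrival sequence. Starting from an empty system, let $N^\pi(t)$ be the number of jobs present at time $t$, and define
$$\mathbb E[T^\pi]:=\frac1\lambda\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[N^\pi(\tau)]\,d\tau .$$
For stable policies this is the usual mean response time, by Little's law. Every policy satisfies
$$\mathbb E[T^\pi]\ge\max\{k\mathbb E[S],\ \mathbb E[T^{\text{SRPT-}1}]\}.\tag{1}$$
The first bound holds because a job of size $s$ stays for at least $ks$ time. The second holds because the pooled server can imitate any $k$-server schedule, and SRPT-1 minimizes the number of jobs at all times [13].

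### 3.2 Arrival sequences

In all proofs we rescale time so that **each server has speed 1**. The pooled server then has speed $k$, and the arrival rate is $k\lambda$.

A job is a point $\xi=(t,s)$, with arrival time $t$ and size $s$. The set of jobs $\omega$ is a Poisson process with intensity $\eta(d\xi)=dt\,\nu(ds)$, where $\nu$ is $k\lambda$ times the law of $S$. Put
$$a:=\int s\,\nu(ds)=k\rho,\qquad \bar\nu(r):=\nu((r,\infty)).$$
Let $N$ and $N^{\rm pool}$ be the stationary numbers of jobs under SRPT-$k$ and SRPT-1.

**Definition 3.1.** A job is *$r$-relevant* if its remaining size is at most $r$. Let $W_r$ be the total remaining size of the $r$-relevant jobs. Let $I_r$ be the number of servers not serving an $r$-relevant job.

The *$r$-restricted system* is SRPT-$k$ fed only the jobs of original size at most $r$. Its number of jobs, total work, and number of idle servers are $N^{(r)}$, $W^{(r)}$, and $I^{(r)}=(k-N^{(r)})^+$.

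**Definition 3.2.** A job $(t,s)$ is *fresh* at time $\tau$ if $t\le\tau<t+s$. An event is *decreasing* if it is preserved by deleting jobs from $\omega$.

A fresh job is present under every policy. We write $\omega+\xi$ for $\omega$ with the job $\xi$ added. The Mecke equation [8, Theorem 4.1] states that, for measurable $g\ge0$,
$$\mathbb E\sum_{\xi\in\omega}g(\xi,\omega)=\int\mathbb E[g(\xi,\omega+\xi)]\,\eta(d\xi).\tag{2}$$
If $\mathcal E$ is decreasing, then $\omega+\xi\in\mathcal E$ implies $\omega\in\mathcal E$. Therefore
$$\mathbb E\Big[\sum_{\xi\in\omega}g(\xi,\omega)\ \Big|\ \mathcal E\Big]\le\int\mathbb E[g(\xi,\omega+\xi)\mid\mathcal E]\,\eta(d\xi).\tag{3}$$

### 3.3 Levels

**Definition 3.3.** The *slack*, *level*, and *congestion* at size $r$ are
$$\ell(r):=k-\int_{(0,r]}s\,\nu(ds),\qquad L(r):=\log\frac{k}{\ell(r)},\qquad q(r):=\frac{1}{r\ell(r)}\int_0^r\ell(u)\,du .$$
We also define
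$$h(r):=\int\min(s,r)^2\,\nu(ds),\qquad \iota(r):=\ell(r)-r\bar\nu(r).$$

Since $r\bar\nu(r)\le\ell(r)$, we have $0\le\iota\le\ell$. Fubini's theorem gives $q(r)\,r\ell(r)=r\ell(r)+\int_{(0,r]}s^2\nu(ds)$. Hence, for $r\le r'$,
$$q(r)\ge1,\qquad h(r)\le q(r)\,r\ell(r),\qquad q(r')\ge q(r)\,\frac r{r'}\,e^{L(r')-L(r)}.\tag{4}$$

Call $\nu$ *regular* if it has a density that is positive on a bounded interval $(0,s_{\max})$ and zero elsewhere. Appendix B reduces our theorem to this case, so we assume regularity in the rest of this section and in Section 5.

The function $L$ is then an increasing bijection from $[0,s_{\max}]$ to $[0,L_{\max}]$, where $L_{\max}=\log\frac1{1-\rho}$. Let $r(y)$ be its inverse. In an integral with respect to $dy$, we write $r$ for $r(y)$ and evaluate $\ell,q,\iota,\bar\nu$ at $r(y)$. The default range is $[0,L_{\max}]$.

In this coordinate, $\ell=ke^{-y}$ and $r\,\nu(dr)=\ell\,dy$. Consequently $\frac{d}{dy}(1/\ell)=1/\ell$ and $\frac{d}{dy}(\bar\nu/\ell)=-\iota/(r\ell)$. Integrating gives
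$$\frac1{\ell(x)}=\frac1k+\int_0^{L(x)}\frac{dy}{\ell},\tag{5}$$
$$\int_{L(x)}^{L_{\max}}\frac{\iota}{r\ell}\,dy=\frac{\bar\nu(x)}{\ell(x)}\le\frac1x .\tag{6}$$

## 4 Main result

We show that SRPT-$k$ meets the lower bound (1) up to a constant factor.

**Theorem 4.1.** *There is an absolute constant $C$ such that, in every M/G/$k$ queue with $k\ge 2$ and $\rho<1$,*
$$\mathbb E[T^{\text{SRPT-}k}]\le C\big(k\mathbb E[S]+\mathbb E[T^{\text{SRPT-}1}]\big).$$
*Consequently, $\mathbb E[T^{\text{SRPT-}k}]\le2C\,\mathbb E[T^\pi]$ for every $k$-server policy $\pi$, including clairvoyant policies.*

The proof is in Section 5.4 and gives $C=2\cdot10^{13}$. For practical values of $k$, the bound in Section 2.1 is numerically smaller. The content of the theorem is that $C$ depends on none of $k$, $\rho$, and the size distribution.

Combining the theorem with (1) and the formula (8) below gives an explicit characterization.

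**Corollary 4.2.** *In the setting of Theorem 4.1, let $\rho_{\le r}=\lambda\mathbb E[S\mathbf 1\{S\le r\}]$. Up to absolute constant factors, both $\mathbb E[T^{\text{SRPT-}k}]$ and $\inf_\pi\mathbb E[T^\pi]$ equal*
$$k\mathbb E[S]+\int_0^\infty\frac{\mathbb E[\min(S,r)^2]}{2r^2(1-\rho_{\le r})}\,dr .$$

### 4.1 Proof outline

By Little's law, we must prove
$$\mathbb E[N]\le C\,(a+\mathbb E[N^{\rm pool}]).\tag{7}$$
The proof has three parts.

- **Accounting (Section 5.1).** We bound $\mathbb E[N]-\mathbb E[N^{\rm pool}]$ by an integral of products $\mathbb E[I_uI_r]$ over levels. We also show that $\int q\,dy\le2\mathbb E[N^{\rm pool}]$.
- **Geometric decay (Sections 5.2 and 5.3).** Consider a block of levels $[\Lambda,2\Lambda]$, with $\Lambda$ at least of order $\log k$. Above this block, the number of idle servers has a geometric tail up to a small error. The scale of the tail is at most of order $(k/\Lambda)^{3/4}$ plus the average of $q$ on the block.
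- **Summation (Section 5.4).** We multiply by the block length and sum over doubling blocks. The first term contributes $O(k)$, and the second contributes $O(\mathbb E[N^{\rm pool}])$.

The stochastic arguments rely on three sample-path lemmas, which are proved independently in Section 6.

## 5 Stochastic proofs

### 5.1 From free servers to the number of jobs

**Lemma 5.1.** *In stationarity, $\mathbb E[I_r]=\iota(r)$, and*
$$\mathbb E[N]\le\mathbb E[N^{\rm pool}]+a+\int\Gamma(y)\,dy,\qquad\text{where}\quad \Gamma(y):=\frac1{r\ell}\int_0^{r}\mathbb E[I_uI_r]\,du .$$

*Proof.* The process $W_r$ decreases at rate $k-I_r$. It jumps when a job of size at most $r$ arrives. It also jumps by $r$ when a larger job is served down to size $r$, which happens at rate $\bar\nu(r)$. Let $\beta(r)$ be the expected sum, per unit time, of the values of $W_r$ just before jumps of the second kind.

The work $W_r$ exceeds the pooled relevant work by at most $kr$ [6, Lemma 5.2]. Since sizes are bounded, all its moments are finite. Rate conservation for $W_r$ gives $\mathbb E[I_r]=\iota(r)$. Rate conservation for $W_r^2/2$ gives the decomposition of [12]:
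$$\ell(r)\,\mathbb E[W_r]=\tfrac12h(r)+\mathbb E[I_rW_r]+r\beta(r).$$
In the pooled system the last two terms vanish.

A job of remaining size $x$ contributes $\int_x^\infty xr^{-2}dr=1$ to $\int_0^\infty W_rr^{-2}dr$. This integral is therefore the number of jobs, and we obtain
$$\mathbb E[N^{\rm pool}]=\int_0^\infty\frac{h(r)}{2r^2\ell(r)}\,dr,\tag{8}$$
$$\mathbb E[N]-\mathbb E[N^{\rm pool}]=\int_0^\infty\Big(\frac{\mathbb E[I_rW_r]}{r^2\ell(r)}+\frac{\beta(r)}{r\ell(r)}\Big)dr .\tag{9}$$

Let $x_1\le\dots\le x_k$ be the remaining sizes in service, with $x_j=\infty$ for an idle server. Then
$$I_r=\sum_{j}\mathbf 1\{x_j>r\},\qquad I_rW_r=\sum_{i<j}x_i\mathbf 1\{x_i\le r<x_j\}.$$
Jobs in service pass through sizes at unit speed. Changing variables from size to time gives
$$\int_0^\infty\frac{\beta(r)}{r\ell(r)}\,dr=\mathbb E\sum_{i<j:\ x_j<\infty}\frac{x_i}{x_j\ell(x_j)} .$$
Thus (9) is the expectation of a sum over pairs $i<j$ with $x_i<\infty$. By (5), the term for one pair is
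$$x_i\int_{x_i}^\infty\frac{dx}{x^2\,\ell(\min(x,x_j))}=\frac1k+\int\mathbf 1\{x_j>r\}\min\Big(1,\frac{x_i}r\Big)\frac{dy}\ell .$$

There are at most $k\min(N,k)$ pairs, and $\mathbb E[\min(N,k)]=a$. The terms $1/k$ therefore contribute at most $a$. In the remaining terms, write $\min(1,x_i/r)=r^{-1}\int_0^r\mathbf 1\{x_i>u\}\,du$ and extend the sum to all $i,j\le k$. The result is $\int\Gamma\,dy$. ∎

**Lemma 5.2.** $\int q\,dy\le2\,\mathbb E[N^{\rm pool}]$.

*Proof.* Let $G(r):=\int_r^\infty h(u)u^{-2}du$. Then $G(0)=2a$, and
$$G(r)=\frac1r\int_{(0,r]}s^2\,\nu(ds)+\int_{(r,\infty)}(2s-r)\,\nu(ds)\ge q(r)\ell(r)-(k-a).$$
By (8) and (5),
$$2\,\mathbb E[N^{\rm pool}]=\frac{G(0)}k+\int\frac{G(r)}\ell\,dy\ge2\rho+\int q\,dy-(k-a)\Big(\frac1{k-a}-\frac1k\Big)=\rho+\int q\,dy .\qquad∎$$

### 5.2 Conditioning on a decreasing event

In this subsection, $\omega$ consists of the jobs in $[-H,0]\times(0,u]$, and all systems start empty at time $-H$. We use the Chernoff bound $\mathbb P(F\le\alpha-w)\le e^{-w^2/(2\alpha)}$ for a Poisson variable $F$ of mean $\alpha$.

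Our first lemma shows that idle servers come in groups, and that this remains true on any decreasing event.

**Lemma 5.3.** *Let $r\le u$ satisfy $\ell(r)\le k/2$. Let $\tau\in[-H+r,0]$ and $3<K\le\sqrt{k/2}$. Write $I=I^{(r)}(\tau)$. For every decreasing event $\mathcal E$,*
$$\mathbb P(\mathcal E,\ I\ge1)\le\frac3K\,\mathbb E[I\mathbf 1_{\mathcal E}]+e^{-k/(4K^2)} .$$

*Proof.* Let $F$ count the jobs of size at most $r$ that are fresh at time $\tau$. It is Poisson with mean $\alpha=k-\ell(r)\ge k/2\ge K^2$. Put $\phi=\alpha(1-1/K)$ and
$$p_i:=\mathbb P(\mathcal E,\ I\ge i+1,\ F\ge\phi-i).$$

Suppose the event defining $p_i$ occurs, and delete one of the $F$ fresh jobs. This preserves $\mathcal E$ and lowers $F$ by one. By Lemma 6.3, it also raises $I$. The event defining $p_{i+1}$ then occurs, so (2) gives
$$(\phi-i)\,p_i\le\alpha\,p_{i+1}.$$
For $i\le K$ we have $(\phi-i)/\alpha\ge1-2/K$. Hence
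$$\mathbb E[I\mathbf 1_{\mathcal E}]\ge\sum_{i=0}^{\lfloor K\rfloor}p_i\ge p_0\,\frac K2\,(1-e^{-2})\ge\frac{K}3\,p_0 .$$
Finally, $\mathbb P(\mathcal E,I\ge1)\le p_0+\mathbb P(F<\phi)$, and $\mathbb P(F<\phi)\le e^{-k/(4K^2)}$. ∎

The second lemma is standard. It limits how far conditioning can reduce the arriving work.

**Lemma 5.4.** *Let $f\ge0$ be bounded, and let $X=\int f\,d\eta-\sum_{\xi\in\omega}f(\xi)$. If $\mathbb P(\mathcal E)\ge e^{-\gamma}$, then*
$$\mathbb E[X\mid\mathcal E]\le\Big(2\gamma\int f^2\,d\eta\Big)^{1/2}.$$

*Proof.* For $\theta>0$,
$$\log\mathbb E[e^{\theta X}]=\int(e^{-\theta f}-1+\theta f)\,d\eta\le\frac{\theta^2}2\int f^2\,d\eta .$$
Jensen's inequality gives $\theta\,\mathbb E[X\mid\mathcal E]\le\gamma+\frac{\theta^2}2\int f^2d\eta$. Optimize over $\theta$. ∎

### 5.3 Geometric decay of the number of idle servers

Put $\Lambda_0:=21+4\log k$ and $c_0:=4\cdot10^{-11}$. For $\Lambda\ge\Lambda_0$ with $2\Lambda\le L_{\max}$, define
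$$K:=\max\Big\{1,\sqrt{\frac{k}{48\Lambda}}\Big\},\qquad Q:=\max\Big\{K^{3/2},\ \frac2\Lambda\int_\Lambda^{2\Lambda}q\,dy\Big\},\qquad\kappa:=1+\frac Q{c_0}.\tag{10}$$

**Proposition 5.5 (Geometric decay).** *For such $\Lambda$, every $u$ with $L(u)\ge2\Lambda$, and every integer $j\ge1$, the stationary $u$-restricted system satisfies*
$$\mathbb P(I^{(u)}\ge j+1)\le\Big(1-\frac1\kappa\Big)\,\mathbb P(I^{(u)}\ge j)+e^{-9\Lambda}.$$

The proof locates delayed jobs at many size scales. At scale $i$, jobs with sizes in a set $B_i$ are held up by the jobs of size at most $2^i$. The next lemma selects these scales. It is deterministic, and its proof is in Appendix A. For $i\in\mathbb Z$, write $\ell_i=\ell(2^i)$, $L_i=L(2^i)$, and $q_i=q(2^i)$.

**Lemma 5.6 (Choice of scales).** *There exist a finite set $\mathcal I\subset\mathbb Z$, weights $z_i>0$, and sets $B_i$ with the following properties. Put $d_i:=1+2\log(4Q/q_i)$ and $\bar d:=6Q^{1/3}$. Then $z:=\sum_{i\in\mathcal I}z_i\ge\Lambda/2$, and for every $i\in\mathcal I$:*

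- *(a) $\max(1,z_i)\le d_i\le\bar d$, and in particular $q_i\le4Q$;*
- *(b) $\Lambda-2-2\log(4Q)\le L_i<2\Lambda$;*
- *(c) $B_i\subset(2^{i+1},2^{i+2}]\cap(0,r(2\Lambda)]$ and $\nu(B_i)\ge \ell_iz_i/(60\cdot2^id_i)$;*
- *(d) $d_i^2q_i\le15Q$ and $\sum_{i'\in\mathcal I,\ i'\ge i}z_{i'}2^{i-i'}\le6d_i$.*

*Proof of Proposition 5.5.* We prove the inequality at time 0 for the $u$-restricted system started empty at time $-H$, for all large $H$. Letting $H\to\infty$ then gives the proposition. Throughout this proof, $\omega$ and $\eta$ are restricted to $[-H,0]\times(0,u]$.

The claim is trivial for $j\ge k$. Otherwise put $n=k-j\in\{1,\dots,k-1\}$ and
$$\mathcal E:=\{I^{(u)}(0)\ge j+1\}=\{N^{(u)}(0)\le n-1\}.$$
This event is decreasing, by Lemma 6.1(a). We may assume $\mathbb P(\mathcal E)\ge e^{-9\Lambda}$.

**Step 1: Reduction to delayed jobs.** Say that $\xi$ *survives* if it is present at time 0 when the arrivals are $\omega+\xi$. Define
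$$m:=\int_{\{\xi\text{ not fresh at time }0\}}\mathbb P(\xi\text{ survives}\mid\mathcal E)\,\eta(d\xi).$$
Fresh jobs always survive, and their total intensity is $k-\ell(u)\ge k-\frac12$. On $\mathcal E$, adding one job leaves at most $n$ jobs at time 0, by Lemma 6.1(b). Thus (2) gives
$$(k-1)\,\mathbb P(N^{(u)}(0)\le n)\ \ge\ \mathbb E\big[N^{(u)}(0)\,\mathbf 1\{N^{(u)}(0)\le n\}\big]\ \ge\ \big(k-\tfrac12+m\big)\,\mathbb P(\mathcal E).$$
Since $1-1/\kappa=(1+c_0/Q)^{-1}$, it suffices to show
$$\tfrac12+m\ge c_0k/Q.\tag{11}$$
This is immediate if $Q>k$, so assume $Q\le k$. For later use, (3) also gives
$$\mathbb E[\text{number of non-fresh jobs present at time }0\mid\mathcal E]\le m.\tag{12}$$

**Step 2: Time windows.** Take the scales from Lemma 5.6. All sums over $i$ below range over $\mathcal I$. Set
$$\varepsilon:=10^{-6},\qquad\mu:=\frac{\varepsilon K^2}Q,\qquad t_i:=\frac{\mu\,d_i\,2^i}{\ell_i},$$
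and let $H\ge s_{\max}+\max_it_i$. From $K^{3/2}\le Q\le k$ we get
$$\mu\ge\varepsilon/k,\qquad\mu\bar d\le6\varepsilon K.\tag{13}$$
Property (b) and $\Lambda\ge\Lambda_0$ give
$$ke^{-2\Lambda}\le\ell_i\le16e^2k^3e^{-\Lambda}\le\frac{\varepsilon}{8k}.$$
Together with (a) and (13), this yields
$$8\le t_i/2^i\le e^{2\Lambda},\qquad q_i\ell_i\le\varepsilon.\tag{14}$$

**Step 3: A sufficient condition for survival.** In the $2^i$-restricted system, define the time with a free server and the total idle capacity:
$$J_i:=\int_{-t_i}^0\mathbf 1\{I^{(2^i)}(\tau)\ge1\}\,d\tau,\qquad D_i:=\int_{-t_i}^0I^{(2^i)}(\tau)\,d\tau .$$

Consider a job $\xi\in[-t_i,-2^{i+2}]\times B_i$. It is not fresh at time 0, and adding it does not change the $2^i$-restricted system. While its remaining size exceeds $2^i$, it can be served only when $I^{(2^i)}\ge1$, by Lemma 6.2. Its size exceeds $2^{i+1}$, so it survives whenever $J_i\le2^i$.

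These sets of jobs are disjoint for different $i$. By (c) and (14), the $i$th set has intensity at least $\nu(B_i)t_i/2\ge\mu z_i/120$. Markov's inequality now gives
$$m\ge\frac\mu{120}\Big(z-\sum_i\frac{z_i}{2^i}\,\mathbb E[J_i\mid\mathcal E]\Big).\tag{15}$$

If $K>3$, then $k/(4K^2)=12\Lambda$. Integrate Lemma 5.3 over $\tau\in[-t_i,0]$, divide by $2^i\,\mathbb P(\mathcal E)$, and use (14):
$$\frac{\mathbb E[J_i\mid\mathcal E]}{2^i}\le\frac3K\cdot\frac{\mathbb E[D_i\mid\mathcal E]}{2^i}+e^{-\Lambda}.\tag{16}$$
If $K\le3$, then (16) holds because $J_i\le D_i$.

**Step 4: Bounding the idle capacity.** Let $A_i$ be the total size of the jobs of size at most $2^i$ that arrive in $[-t_i,0]$. Its unconditional mean is $(k-\ell_i)t_i$. During this window, the $2^i$-restricted system completes at least $A_i-W^{(2^i)}(0)$ work. By Lemma 6.2,
$$D_i\le\ell_it_i+(\mathbb E[A_i]-A_i)+W_{2^i}(0),$$
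where $W_{2^i}$ is the relevant work in the $u$-restricted system. We multiply by $z_i/2^i$, sum over $i$, and bound the conditional mean of each term.

*The mean slack.* By (13),
$$\sum_i z_i2^{-i}\ell_it_i=\mu\sum_iz_id_i\le6\varepsilon Kz.$$

*The shortfall in arrivals.* Apply Lemma 5.4 to $f=\sum_if_i$, where
$$f_i(t,s):=z_i2^{-i}s\,\mathbf 1\{s\le2^i,\ t\ge-t_i\}.$$
For $i\le i'$, (4) gives
$$\int f_if_{i'}\,d\eta\le\frac{z_iz_{i'}}{2^{i+i'}}\,t_i\,h(2^i)\le\mu\,z_id_iq_i\,z_{i'}2^{i-i'} .$$
By (d),
$$\int f^2\,d\eta\le12\mu\sum_iz_id_i^2q_i\le180\mu Qz=180\varepsilon K^2z.$$
Take $\gamma=9\Lambda\le18z$. The conditional mean of this term is then at most $81\sqrt\varepsilon\,Kz$.

*Work of non-fresh jobs at time 0.* A job of remaining size $x$ contributes at most $\bar d\sum_{i:\,2^i\ge x}x2^{-i}\le2\bar d$. By (12), these jobs contribute at most $2\bar dm$.

*Work of fresh jobs at time 0.* A fresh job $(t,s)$ has remaining size at least $s+t$. It counts toward $W_{2^i}(0)$ only if $0<s+t\le2^i$, and it then contributes at most $\min(s,2^i)$. For a given $s$, these arrival times form an interval of length $\min(s,2^i)$. By (3), (4) and (14), the total contribution is at most
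$$\sum_iz_i2^{-i}h(2^i)\le\sum_iz_iq_i\ell_i\le\varepsilon z.$$

Adding the four bounds gives
$$\sum_i\frac{z_i}{2^i}\,\mathbb E[D_i\mid\mathcal E]\le\frac{Kz}{10}+2\bar dm.\tag{17}$$

**Step 5: Solving for $m$.** Substitute (16) and (17) into (15), and use (13):
$$m\ge\frac\mu{120}\Big(\frac z2-\frac{6\bar dm}K\Big)\ge\frac{\mu\Lambda}{480}-\varepsilon m .$$
Since $K^2\Lambda\ge k/48$, it follows that
$$m\ge\frac{\mu\Lambda}{500}\ge\frac{\varepsilon k}{24000\,Q}\ge\frac{c_0k}Q .$$
This proves (11). ∎

### 5.4 Proof of Theorem 4.1

We prove (7) for regular $\nu$. Appendix B extends it to all size distributions, and the second assertion of the theorem then follows from (1). By Lemma 5.1, it remains to bound $\int\Gamma\,dy$.

Since $I_u\le k$ and $\mathbb E[I_r]\le\ell(r)$, we always have $\Gamma\le k$. If $\rho\le1/2$, this gives $\int\Gamma\,dy\le kL_{\max}\le2a$, which proves (7). From now on assume $\rho>1/2$, so that $k\le2a$.

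**Low levels: $y\le4\Lambda_0$.** Fresh jobs of size at most $u$ are present and $u$-relevant. Their number is Poisson with mean $k-\ell(u)$. With $w:=\sqrt{10k\Lambda_0}$, the Chernoff bound gives
$$\mathbb P(I_u>\ell(u)+w)\le e^{-5\Lambda_0}.$$
For $r=r(y)$ we have $k^2e^{-5\Lambda_0}\le\ell(r)$, so
$$\mathbb E[I_uI_r]\le\ell(u)\,\iota(r)+(w+1)\,\ell(r).$$
By Fubini's theorem and (6),
$$\int\frac\iota{r\ell}\int_0^r\ell(u)\,du\,dy=\int_0^\infty\bar\nu(u)\,du=a.$$
The low levels therefore contribute at most $a+4\Lambda_0(w+1)\le a+1100k$. For the last inequality, note that $4\Lambda_0(w+1)/k$ decreases in $k$ and is below 1100 at $k=2$.

**High levels: $y>4\Lambda_0$.** Split these levels into blocks $(4\Lambda,8\Lambda]\cap[0,L_{\max}]$, where $\Lambda\in\{\Lambda_0,2\Lambda_0,4\Lambda_0,\dots\}$ and $4\Lambda<L_{\max}$. Fix a block, with $Q=Q_\Lambda$ and $\kappa$ as in (10). Let $y$ belong to the block, and put $r=r(y)$ and $u_0=r(2\Lambda)$.

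The range $u\le u_0$ contributes at most $ku_0/r$ to $\Gamma(y)$. By (4),
$$q(r)\ge\frac{u_0}r\,e^{2\Lambda}\ge\frac{ku_0}r,$$
so this contribution is at most $q(r)$.

Now let $u_0<u\le r$, and put $U_j:=\mathbb E[(I^{(u)}-j)^+]$. We have $U_0=\ell(u)$, and $U_j=0$ for $j\ge k$. Summing Proposition 5.5 over the tail gives $U_{j+1}\le(1-1/\kappa)U_j+ke^{-9\Lambda}$. Hence
$$U_j\le(1-1/\kappa)^j\,\ell(u)+k^2e^{-9\Lambda}.$$
Since $I_r\le I_u$, every integer $j\ge0$ satisfies
$$I_uI_r\le2jI_r+I_u^2\,\mathbf 1\{I_u>2j\}\le2jI_r+8\sum_{j'\ge j}(I_u-j')^+ .$$
By Lemma 6.2, $I_u$ is stochastically at most $I^{(u)}$. Therefore
$$\mathbb E[I_uI_r]\le2j\,\iota(r)+8\kappa\,e^{-j/\kappa}\ell(u)+8k^3e^{-9\Lambda}.$$
Choose $j=\lceil\kappa(y-L(u))\rceil$. Then $e^{-j/\kappa}\ell(u)\le\ell(r)$. Also $8k^3e^{-9\Lambda}\le ke^{-8\Lambda}\le\ell(r)$. Thus
$$\mathbb E[I_uI_r]\le2\kappa\,(y-L(u))\,\iota(r)+11\kappa\,\ell(r).$$

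Since $\int_0^r(y-L(u))\,du=\int_0^yr(y')\,dy'$, the two ranges of $u$ together give
$$\Gamma(y)\le q(r)+11\kappa+2\kappa\,\frac{\iota(r)}{r\ell(r)}\int_0^yr(y')\,dy' .$$
Integrate over the block. In the last term, exchange the order of integration. By (6), each $y'\le8\Lambda$ contributes at most $2\kappa$. We obtain
$$\int_{\rm block}\Gamma\,dy\le\int_{\rm block}q\,dy+60\kappa\Lambda\le\int_{\rm block}q\,dy+\frac{120}{c_0}\,\Lambda Q_\Lambda .$$

**Summing over blocks.** Because $q\ge1$, definition (10) gives
$$\Lambda Q_\Lambda\le2\int_\Lambda^{2\Lambda}q\,dy+\Big(\frac k{48}\Big)^{3/4}\Lambda^{1/4}\,\mathbf 1\Big\{\Lambda<\frac k{48}\Big\}.$$
The intervals $(\Lambda,2\Lambda]$ are disjoint. The last terms form a geometric series with sum at most $(k/48)/(1-2^{-1/4})\le k$. Combining the low and high levels with Lemma 5.1,
$$\mathbb E[N]\le\mathbb E[N^{\rm pool}]+2a+1100k+\int q\,dy+\frac{120}{c_0}\Big(k+2\int q\,dy\Big).$$
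Lemma 5.2 and $k\le2a$ now give (7) with $C=2\cdot10^{13}$. ∎

## 6 Worst case proofs

The lemmas in this section hold for every finite arrival sequence and every $k\ge1$. We list the remaining sizes in decreasing order, $b_1\ge b_2\ge\cdots$, padded with zeros. Vectors are compared coordinatewise.

### 6.1 Dominance and zig-zag matching

The following relations were used in [5] to compare a modified policy with SRPT-$k$. We use them to compare SRPT-$k$ on two arrival sequences.

**Lemma 6.1.** *Under SRPT-$k$, at every time:*

- *(a) adding or enlarging jobs does not decrease any coordinate of $\mathbf b$;*
- *(b) adding one job increases the number of jobs present by at most one.*

*Proof.* Without arrivals, the $i$th largest job starts when the $(i+k)$th largest finishes. It therefore completes after time $\sum_{j\ge0}b_{i+jk}$. Service for time $t$, and the arrival of a job of size $s$, act on the state by
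$$(\Phi_t\mathbf b)_i=\min\Big\{b_i,\Big(\sum_{j\ge0}b_{i+jk}-t\Big)^+\Big\},\qquad(\Psi_s\mathbf b)_i=\min\{b_{i-1},\max(b_i,s)\},$$
where $b_0=\infty$. Both maps are monotone in $\mathbf b$. Moreover, $\Psi_s\mathbf b$ is monotone in $s$, and $\Psi_s\mathbf b\ge\mathbf b$. Induction over the arrivals proves (a).

For (b), let $\sigma$ drop the largest job, so that $(\sigma\mathbf b)_i=b_{i+1}$. The formulas above give
$$\sigma\Psi_s\mathbf b\le\mathbf b,\qquad\sigma\Phi_t\mathbf b=\Phi_t\sigma\mathbf b,\qquad\sigma\Psi_s\mathbf b\le\Psi_s\sigma\mathbf b .$$
Let $\mathbf b'$ be the state of the system with the extra job. The first relation shows that $\sigma\mathbf b'\le\mathbf b$ just after that job arrives. The other two relations, with monotonicity, preserve this inequality afterward. Hence $\mathbf b'$ has at most one more nonzero coordinate than $\mathbf b$. ∎

### 6.2 Restricting and deleting jobs

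**Lemma 6.2.** *At every time, $I_r\le I^{(r)}$ and $W^{(r)}\le W_r$.*

*Proof.* The $r$-relevant jobs have priority over all other jobs, so they evolve as an SRPT-$k$ system of their own. Its arrivals are the jobs of size at most $r$, together with one job of size $r$ each time a larger job becomes relevant. By Lemma 6.1(a), its state is at least that of the $r$-restricted system. ∎

**Lemma 6.3.** *If a job is present at time $\tau$, then deleting it from the arrival sequence lowers the number of jobs present at time $\tau$ by one.*

*Proof.* If one job has priority over another, it is served whenever the other is. It therefore keeps its priority and departs no later. It follows that jobs departing by time $\tau$ always have priority over jobs still present at time $\tau$.

Suppose $n$ jobs are present at time $\tau$, and delete all of them. The other jobs receive the same service as before, so the system is now empty at time $\tau$. Restore the deleted jobs one at a time, except for the given one. By Lemma 6.1(b), at most $n-1$ jobs are then present at time $\tau$. The same lemma shows that at least $n-1$ are present. ∎

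## 7 Conclusion

By [5], SRPT-$k$ can be outperformed in every M/G/$k$ queue with $k\ge2$ and $\rho<1$. Theorem 4.1 shows that it can never be outperformed by more than an absolute constant factor, even with knowledge of the future. The unbounded losses of the adversarial model therefore do not occur with Poisson arrivals and i.i.d. sizes.

We have not determined the best constant. Our value is almost certainly far from it, given the small improvements observed in [5]. It would also be interesting to know whether a uniform guarantee holds for Gittins-$k$ when sizes are unknown. That would require a replacement for the sample-path lemmas of Section 6.

## Appendix A: Details of proof of Lemma 5.6

Let $\mathcal G$ be the set of levels $y\in[\Lambda,2\Lambda]$ with $q(r(y))\le Q$. By (10) and Markov's inequality, $\mathcal G$ has measure at least $\Lambda/2$.

For $y\in\mathcal G$, let $c$ be the integer with $r(y)\in(2^{c-1},2^c]$. The *anchor* of $y$ is the largest integer $i\le c-2$ such that $L_{i+1}-L_i\le2$. It exists because $L_i\to0$ as $i\to-\infty$.

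Let $z_i$ be the measure of the levels in $\mathcal G$ with anchor $i$, and let $\mathcal I=\{i:z_i>0\}$. This set is finite because $c$ takes finitely many values. We have $z\ge\Lambda/2$.

**Properties (a) and (b).** Let $y$ have anchor $i$. By maximality, $L_{i'+1}-L_{i'}>2$ whenever $i<i'\le c-2$. Hence $y-L_{i+1}>2(c-i-2)\ge0$. By (4),
$$Q\ge q(r(y))\ge q_i\,2^{i-c}e^{y-L_i}\ge\frac{q_i}4\,e^{(y-L_{i+1})/2}.$$
It follows that
$$0<y-L_{i+1}\le2\log(4Q/q_i)=d_i-1.$$
Thus $z_i\le d_i-1$. Also $d_i\le1+2\log(4Q)\le6Q^{1/3}$, since $q_i\ge1$ and $Q\ge1$. This proves (a). The same display, with $L_i\ge L_{i+1}-2$ and $y\in[\Lambda,2\Lambda]$, proves (b).

**Property (c).** Define
$$B_i:=\{r(y):\ L_{i+1}<y\le L_{i+1}+z_i/d_i\}.$$
Note that $z_i/d_i\le\min(z_i,1)$. All levels with anchor $i$ lie in $(L_{i+1},2\Lambda]$, so $L_{i+1}+z_i/d_i\le2\Lambda$.

We also have $L_{i+1}+z_i/d_i\le L_{i+2}$. This is clear if $L_{i+2}-L_{i+1}>2$. Otherwise, maximality forces $c=i+2$ for every level with anchor $i$, and so $z_i\le L_{i+2}-L_{i+1}$. This proves the stated containment of $B_i$. Finally,
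$$2^{i+2}\,\nu(B_i)\ge\int_{B_i}s\,\nu(ds)=\ell_{i+1}\big(1-e^{-z_i/d_i}\big)\ge\frac{e^{-2}\ell_iz_i}{2d_i},$$
and $8e^2<60$.

**Property (d).** Put $x=\log(4Q/q_i)\ge0$. Then
$$d_i^2q_i=4Q(1+2x)^2e^{-x}\le64e^{-3/2}Q\le15Q.$$
For $i'\ge i$, (4) gives $q_{i'}\ge q_i2^{i-i'}$. Hence $z_{i'}\le d_{i'}\le d_i+2(i'-i)$ for $i'\in\mathcal I$, and
$$\sum_{i'\in\mathcal I,\ i'\ge i}z_{i'}2^{i-i'}\le\sum_{j\ge0}(d_i+2j)2^{-j}=2d_i+4\le6d_i .\qquad∎$$

## Appendix B: Reduction to regular size distributions

We extend (7) from regular $\nu$ to every $\nu$ with $a<k$.

Let $N_H$ be the number of jobs at time 0 when the system starts empty at time $-H$. By Lemma 6.1(a), $N_H$ is nondecreasing in $H$, so $\mathbb E[N_H]\uparrow\mathbb E[N]$. It follows that adding or enlarging jobs cannot decrease $\mathbb E[N]$. The same holds for the pooled system.

**Bounded sizes.** Suppose $S\le R$. Add an independent $\mathrm{Uniform}(0,\delta)$ amount to every size. Also add an independent Poisson stream of rate $\delta$, with sizes uniform on $(0,R+\delta)$. For small $\delta$, the resulting system is regular and has $a_\delta<k$. Denoting its quantities by the subscript $\delta$,
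$$\mathbb E[N]\le\mathbb E[N_\delta]\le C\,(a_\delta+\mathbb E[N^{\rm pool}_\delta]).$$

The derivation of (8) uses only that sizes are bounded, so it applies to both systems. As $\delta\to0$, we have $a_\delta\to a$ and $h_\delta\to h$. Also $\ell_\delta(r)\to\ell(r)$ except at atoms of $\nu$. For small $\delta$, the integrands in (8) are bounded by a fixed multiple of $\min(1,r^{-2})$. Dominated convergence gives $\mathbb E[N^{\rm pool}_\delta]\to\mathbb E[N^{\rm pool}]$, which proves (7).

**General sizes.** For fixed $H$, the $R$-restricted system agrees with the full system once $R$ exceeds the finitely many sizes arriving in $[-H,0]$. Monotone convergence in $R$ and $H$ therefore gives
$$\mathbb E[N]=\sup_R\mathbb E[N^{(R)}].$$
Each restricted system satisfies (7), and restriction increases neither $a$ nor $\mathbb E[N^{\rm pool}]$. This proves (7) in general. The same monotone limit extends (8) to all size distributions with finite mean, as used in Corollary 4.2. ∎
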